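# An Owner's View of Distance Preserving Maps: How Many Records Can Withstand Every Set of k Known Inputs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a dataset in $\mathbb R^n$ is released under a secret orthogonal map, an attacker who knows $k$ input-output pairs recovers every record lying close to their span. We ask how many records can be released if no record may lie within relative distance $\epsilon\le 1/2$ of the span of any $k$ others. With $t=n/k\ge1$, we prove that the answer is at most $n\exp(Ct\log^2(t/\epsilon))$, whatever the data. The classical packing argument has $t\log(k/\epsilon)$ in the exponent. For $t$ between a large constant and $(\log n)^{3/2}$, we show that $n\exp(ct\log(t/\epsilon))$ records can be achieved. Hence, for fixed $\epsilon$ and $\alpha>0$, in every dataset of $n^{1+\alpha}$ records almost every record can be recovered from some $O(n(\log\log n)^2/\log n)$ others. This is optimal up to one factor of $\log\log n$.

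## 1 Introduction

Distance preserving perturbation is an appealing way to share sensitive data [2, 3]. The owner multiplies all records by a secret orthogonal matrix, and any mining algorithm that uses only distances is unaffected. Liu, Giannella and Kargupta [1] studied what an attacker gains from knowing $k$ original records and their images. They found that the risk to another record is governed by its distance from the span of the known ones. They suggested that the owner withhold the records for which this distance is small, and noted that this requires her to know which records the attacker has.

An owner seldom knows this. Any $k$ of the people in the dataset might pool their own records. The natural repair is to withhold records until *no* $k$ of the remaining ones give away another. In this paper, we ask how many records can remain.

A packing argument from the theory of superimposed codes [5, 6] bounds this number by $k\exp(C(n/k)\log(k/\epsilon))$, where $n$ is the number of attributes and $\epsilon$ is the relative error that counts as a breach. This bound says little about datasets of ordinary size. For example, it leaves open whether $n^2$ records can be protected against all coalitions of size $n/100$.

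We show that they cannot, once $n$ is large. For fixed $\epsilon$, only $O(n)$ records can be protected against coalitions of size proportional to $n$. More generally, we replace $\log(k/\epsilon)$ in the exponent by $\log^2(n/(k\epsilon))$, with no assumption on the data. For $n/k$ between a large constant and $(\log n)^{3/2}$, we show that one of these two logarithms is necessary. The datasets that show this resist larger coalitions than Gaussian data does. Our results concern the existence of a successful coalition, and we do not give an efficient way to find one.

Section 2 defines the problem and states the results. Section 3 proves the upper bound, and Section 4 gives the construction. Section 5 reviews earlier work, and Section 6 concludes with the questions that remain.

## 2 Distance Preserving Transformations and Record Suppression

Vectors are real column vectors, $M'$ is the transpose of $M$, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural. The letters $c,C,t_0$ denote positive absolute constants, and $C$ may change from line to line.

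### 2.1 Exposed Records

The private dataset is an $n\times m$ matrix $X$ with nonzero columns $x_1,\dots,x_m$. The owner releases $Y=MX$ for a secret orthogonal matrix $M$. For a set $K$ of indices, $X_K$ denotes the corresponding columns and $d(x,X_K)$ the distance from $x$ to their span. As in [1], an estimate $\hat x$ of $x_i$ is an *$\epsilon$-privacy breach* if $\|\hat x-x_i\|\le\epsilon\|x_i\|$.

We call $x_i$ *$(k,\epsilon)$-exposed* if $d(x_i,X_K)\le\epsilon\|x_i\|$ for some $K$ with $i\notin K$ and $|K|\le k$. A dataset with no exposed record is *$(k,\epsilon)$-safe*.

This inequality is exactly the condition under which knowledge of $Y$, $K$ and $X_K$ guarantees a breach. If it holds, the attacker finds the vector $w$ minimizing $\|y_i-Y_Kw\|$ and outputs $X_Kw$, with error $d(x_i,X_K)$. If it fails, let $R$ be the reflection that fixes the span of $X_K$ and negates its orthogonal complement. The pairs $(M,X)$ and $(MR,RX)$ look the same to her. Since $\|Rx_i-x_i\|>2\epsilon\|x_i\|$, no estimate is a breach for both.

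### 2.2 Size of a Safe Release

Let $m^*(n,k,\epsilon)$ be the largest number of records in a $(k,\epsilon)$-safe dataset in $\mathbb R^n$. Throughout, $1\le k\le n$, $0<\epsilon\le1/2$ and $t=n/k$.

**Theorem 1** *For all such $n,k,\epsilon$,*
$$m^*(n,k,\epsilon)\le n\exp\big(Ct\log^2(t/\epsilon)\big).$$

**Theorem 2** *If also $t_0\le t\le(\log n)^{3/2}$, then*
$$m^*(n,k,\epsilon)\ge n\exp\big(ct\log(t/\epsilon)\big).$$

The unexposed records of any dataset form a safe dataset. So all but at most $m^*$ records of any dataset are exposed.

**Corollary 1** *Fix $\alpha>0$ and $\epsilon\le1/2$. There are $C_1,c_1>0$ such that the following hold for large $n$ and $m=\lceil n^{1+\alpha}\rceil$.*

*(a) In every dataset of $m$ records, all but at most $n^{1+\alpha/2}$ are $(k,\epsilon)$-exposed for $k=\lceil C_1n(\log\log n)^2/\log n\rceil$.*

*(b) Some dataset of $m$ records is $(k,\epsilon)$-safe for $k=\lceil c_1n\log\log n/\log n\rceil$.*

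*Proof.* In (a), $t\log^2(t/\epsilon)\le(\log n)/C_1$ for large $n$. Apply Theorem 1 with $C_1$ large. In (b), $t$ is in the range of Theorem 2 and $t\log t\sim(\log n)/c_1$. Take $c_1$ small, and note that subsets of safe datasets are safe. ∎

## 3 Every Large Dataset Has an Exposed Record

We prove Theorem 1 in three steps. First, we reweight the records so that their second moment matrix cannot be shrunk by revealing a little information about a random record. Second, we deduce that short combinations of records imitate Gaussian noise to high precision. Third, we write one record as a short combination of the others plus a sampling error, and use the imitation to cancel the error.

Rescaling individual records does not affect exposure, so in this section $\|x_j\|=1$ for all $j$.

### 3.1 Preliminaries

We write $H$, $h$ and $I(\cdot\,;\cdot)$ for entropy, differential entropy and mutual information. The Wasserstein distances between the laws of two random vectors are $\mathcal W_1$ and $\mathcal W_2$. The letter $G$ always denotes a standard Gaussian vector in $\mathbb R^n$. A random vector is *admissible* if it has a bounded density and a finite second moment. Its differential entropy is then finite. We use the following standard facts.

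**Optimal transport** [9, Theorems 2.12 and 4.8]: Let $V,Q$ be admissible, with densities $p,q$. The optimal coupling for $\mathcal W_2$ is unique and has the form $(V,\nabla\varphi(V))$ with $\varphi$ convex. The Alexandrov Hessian satisfies $p(V)=q(\nabla\varphi(V))\det\nabla^2\varphi(V)$ almost surely. Hence
$$\mathbb E\log\det\nabla^2\varphi(V)=h(Q)-h(V).\tag{1}$$
Couplings with a common marginal can be realized on one probability space [9, Lemma 7.6].

**Integration by parts:** If $\psi:\mathbb R^n\to\mathbb R$ is convex and $\mathbb E\|\nabla\psi(G)\|^2<\infty$, then
$$\mathbb E\,G'\nabla\psi(G)\ge\mathbb E\operatorname{tr}\nabla^2\psi(G).\tag{2}$$
Indeed, the distributional Laplacian of $\psi$ is a nonnegative measure whose absolutely continuous part is $\operatorname{tr}\nabla^2\psi$. Test it against the Gaussian density times a smooth cutoff, and let the cutoff expand.

**Concavity:** If $W$ is admissible and independent of $G$, then $s\mapsto h(W+\sqrt sG)$ is strictly increasing and concave on $[0,\infty)$. This follows from de Bruijn's identity and the decrease of Fisher information under convolution.

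**Maurey's lemma** [10]: A combination $\sum_jw_jx_j$ of unit vectors lies within $r^{-1/2}\sum_j|w_j|$ of a combination of at most $r$ of the same vectors.

### 3.2 Reweighting the Records

Fix positive integers $r$ and $L$, to be chosen later, and put
$$\lambda=256/r,\qquad \tau=8^{-L}/\sqrt n.$$
For a probability distribution $\mu$ on $\{1,\dots,m\}$, define
$$\Gamma(\mu)=\tau^2I_n+\sum_j\mu_jx_jx_j',\qquad \Phi(\mu)=H(\mu)-\lambda\log\det\Gamma(\mu).$$
Let $\nu$ maximize $\Phi$. Write $\Gamma=\Gamma(\nu)$, $z_j=\Gamma^{-1/2}x_j$ and $F=\tau^2\Gamma^{-1}$. Then $F$ is positive definite and
$$F+\sum_j\nu_jz_jz_j'=I_n.\tag{3}$$

**Lemma 1** *(a) Let $J$ have law $\nu$, let $V$ be any random vector on the same probability space, and put $\Sigma_V=F+\mathbb E[z_Jz_J'\mid V]$. Then $-\mathbb E\log\det\Sigma_V\le I(J;V)/\lambda$.*

*(b) For every $j$, $\ \log(m\nu_j)\le\lambda n\,(1+\log(1+64^L))$.*

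*Proof.* (a) Let $\nu_V$ be the conditional law of $J$ given $V$. Then $\Sigma_V=\Gamma^{-1/2}\Gamma(\nu_V)\Gamma^{-1/2}$. Take expectations in $\Phi(\nu_V)\le\Phi(\nu)$.

(b) Entropy has infinite inward slope at the boundary of the simplex, while the determinant term is smooth. So all $\nu_j$ are positive. By Lagrange's condition, $\log\nu_j+\lambda\|z_j\|^2$ does not depend on $j$. Averaging over $\nu$ and using (3) gives $\log\nu_j\le-H(\nu)+\lambda n$.

For uniform $\mu$ we have $\det\Gamma(\mu)\le(\tau^2+1/n)^n$, while $\det\Gamma\ge\tau^{2n}$. So $\Phi(\nu)\ge\Phi(\mu)$ gives $H(\nu)\ge\log m-\lambda n\log(1+64^L)$. ∎

### 3.3 Imitating Gaussian Noise

A *batch* is a random vector
$$Z=\frac1{\sqrt r}\sum_{l=1}^rg_lz_{J_l}+F^{1/2}G_0.$$
Here the $J_l$ have law $\nu$, the $g_l$ are standard normal scalars, $G_0$ is standard Gaussian, and all are independent. Given $\mathbf J=(J_1,\dots,J_r)$, the batch is a centered Gaussian vector with positive definite covariance $\Sigma(\mathbf J)=F+r^{-1}\sum_lz_{J_l}z_{J_l}'$. By (3), $\mathbb EZZ'=I_n$.

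The next lemma says that adding a batch satisfies nearly the same transport inequality as adding Gaussian noise, even when $r$ is much smaller than $n$.

**Lemma 2** *Let $W,Q$ be admissible, let $Z$ be a batch independent of $W$, and let $V=W+\sqrt sZ$ with $s>0$. If $\nabla\varphi$ is the optimal map from $V$ to $Q$, then*
$$\frac1{\sqrt s}\,\mathbb E\,Z'(V-\nabla\varphi(V))\le h(V)-h(Q)+\frac{h(V)-h(W)}{256}.$$
*If $Z$ is replaced by $G$, the inequality holds without the last term.*

*Proof.* The density of $V$ is positive everywhere, so $\varphi$ is finite on $\mathbb R^n$. Condition on $(W,\mathbf J)$ and apply (2) to $\psi(g)=\varphi(W+\sqrt s\,\Sigma(\mathbf J)^{1/2}g)$. This gives
$$\frac1{\sqrt s}\,\mathbb E\,Z'\nabla\varphi(V)\ge\mathbb E\operatorname{tr}\big(\Sigma(\mathbf J)\nabla^2\varphi(V)\big)=\mathbb E\operatorname{tr}\big(\Sigma_V\nabla^2\varphi(V)\big),$$
where, by symmetry, $\Sigma_V=\mathbb E[\Sigma(\mathbf J)\mid V]=F+\mathbb E[z_{J_1}z_{J_1}'\mid V]$.

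Positive definite matrices satisfy $\operatorname{tr}(A_1A_2)\ge n+\log\det A_1+\log\det A_2$. Also $\mathbb EZ'V=n\sqrt s$. With (1), we get
$$\frac1{\sqrt s}\,\mathbb E\,Z'(V-\nabla\varphi(V))\le h(V)-h(Q)-\mathbb E\log\det\Sigma_V.$$
Since the $J_l$ are independent of each other and of $W$,
$$r\,I(J_1;V)\le I(\mathbf J;V)=h(V)-h(V\mid\mathbf J)\le h(V)-h(W).$$
Lemma 1(a) and $\lambda r=256$ finish the proof. In the Gaussian case the same argument applies with $\Sigma_V=I_n$. ∎

For admissible $W$ and $b>0$, define
$$D(W,b)=h(W+bG)-h(W),$$
with $G$ independent of $W$. This measures how rough the law of $W$ is at scale $b$. We now show that a batch imitates a Gaussian well when it is added to a smooth vector, and that adding it makes the vector smoother at the next scale.

**Lemma 3** *Let $W$ be admissible, let $Z$ be an independent batch, and let $b>0$.*

*(a) $\mathcal W_2^2(W+bZ,\,W+bG)\le b^2D(W,b)/128$.*

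*(b) There is $a\in(0,b]$ with $D(W+aZ,\,b/4)\le D(W,b)/2$.*

*Proof.* Replacing $W$ by $W/b$, assume $b=1$. Put $D=D(W,1)>0$ and
$$V_s=W+\sqrt sZ,\qquad Q_s=W+\sqrt sG,\qquad B=\sup_{0<s\le1}\frac{h(V_s)-h(W)}{256}.$$
The second moments of the $V_s$ are bounded for $s\le 1$, so $B$ is finite.

*Step 1: distances.* The function $f(s)=\mathcal W_2^2(V_s,Q_s)$ is continuous, and $f(0)=0$. Fix $s\in(0,1)$. Couple $(W,Z)$ with a copy $(\tilde W,G)$ of $(W,G)$ so that $V_s$ and $\tilde Q_s=\tilde W+\sqrt sG$ are optimally coupled. Then
$$f(u)\le\mathbb E\|W+\sqrt uZ-\tilde W-\sqrt uG\|^2,$$
with equality at $u=s$. So the upper right derivative of $f$ at $s$ is at most
$$\frac{\mathbb E\,Z'(V_s-\tilde Q_s)}{\sqrt s}+\frac{\mathbb E\,G'(\tilde Q_s-V_s)}{\sqrt s}.$$
By Lemma 2, the first term is at most $h(V_s)-h(Q_s)+B$ and the second is at most $h(Q_s)-h(V_s)$. Therefore
$$\mathcal W_2^2(V_s,Q_s)\le sB\qquad(0\le s\le1).\tag{4}$$
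For a fixed admissible $Q$, the same argument bounds the upper right derivative on $(0,1)$ by
$$\frac{d^+}{ds}\mathcal W_2^2(V_s,Q)\le h(V_s)-h(Q)+B.\tag{5}$$

*Step 2: bounding $B$.* A law with mean $v$ has relative entropy at least $\|v\|^2/2$ with respect to the standard Gaussian. Hence
$$\mathbb E\big\|\mathbb E[G\mid Q_s]\big\|^2\le2I(G;Q_s)=2(h(Q_s)-h(W)).$$
Apply the Gaussian case of Lemma 2, condition on $Q_s$, and use the Cauchy–Schwarz inequality. For every admissible $P$ and every $s>0$, this gives
$$h(P)-h(Q_s)\le\sqrt{\frac{2(h(Q_s)-h(W))}{s}}\;\mathcal W_2(P,Q_s).\tag{6}$$
Take $P=V_s$ with $s\le1$, use (4), and take the supremum over $s$. We obtain
$$256B\le D+\sqrt{2DB}\le\tfrac32D+B.$$
Thus $B\le D/128$, and (4) proves (a).

*Step 3: the next scale.* We claim that some $s\in[15/16,1]$ satisfies
$$h(V_s)\ge h(Q_{15/16})-D/7.\tag{7}$$
Otherwise, (4) and (5) with $Q=Q_{15/16}$ would give
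$$\mathcal W_2^2(V_1,Q_{15/16})\le\frac{15B}{16}+\frac{B-D/7}{16}=B-\frac D{112}<0.$$
Fix such an $s$. Let $P=V_s+G/4$ with $G$ independent of $V_s$, and let $u=s+1/16\in[1,17/16]$.

Adding the same independent noise to two vectors does not increase $\mathcal W_2$. So $\mathcal W_2(P,Q_u)\le\sqrt B$ by (4). Concavity gives
$$\frac{h(Q_u)-h(W)}u\le D,\qquad h(Q_u)-h(Q_{15/16})\le\frac{2D}{15}.$$
By (6), $h(P)-h(Q_u)\le\sqrt{2DB}\le D/8$. Together with (7),
$$D(V_s,1/4)=h(P)-h(V_s)\le\Big(\frac18+\frac2{15}+\frac17\Big)D<\frac D2 .$$
This proves (b) with $a=\sqrt s$. ∎

Call a random vector a *$p$-term sum* if it has the form $\sum_{l=1}^pw_lz_{J_l}$, where each $J_l$ has marginal law $\nu$. The coefficients may be random, and no independence is required.

**Lemma 4** *On a suitable probability space, $G=U+\rho+F^{1/2}N$, where $U$ is a $(2L+1)r$-term sum and*
$$\mathbb E\|\rho\|\le\sqrt{L2^{-L}n},\qquad\mathbb E\|N\|\le4^{L+1}\sqrt n.$$

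*Proof.* Let $W_0$ be a centered Gaussian vector with covariance $F$. By the arithmetic-geometric mean inequality,
$$D(W_0,1)=\tfrac12\log\det(I_n+\Gamma/\tau^2)\le\tfrac n2\log(2+64^L)\le3Ln.$$
Apply Lemma 3(b) $L$ times with independent batches. This produces
$$W=W_0+\sum_{l=0}^{L-1}a_lZ_l,\qquad 0<a_l\le4^{-l},\qquad D(W,4^{-L})\le3L2^{-L}n.$$
The vector $W$ is an $Lr$-term sum plus $F^{1/2}$ times a centered Gaussian vector with covariance at most $(31/15)I_n$.

By Lemma 3(a) with $b=4^{-L}$, we can couple $(W,Z)$ with a copy $(\tilde W,G)$ of $(W,G)$ so that
$$G=Z+4^L(W-\tilde W)+\rho,\qquad\mathbb E\|\rho\|^2\le L2^{-L}n.$$
Collect the terms involving records into $U$ and the remaining Gaussian terms into $F^{1/2}N$. Then $\mathbb E\|N\|\le(1+3\cdot4^L)\sqrt n$. ∎

### 3.4 Recovering a Record

Lemma 4 approximates a typical Gaussian vector. A record need not resemble one. For instance, it may be unusually close to orthogonal to all the other records. The following argument bridges this difference.

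**Lemma 5** *Put $\theta=n/r$ and $A=2^{L/16}$. Suppose that*
$$(4L+4)r\le k,\qquad A\ge100\,\theta/\epsilon,\qquad\log(m/n)\ge1300\,\theta L.$$
*Then some record is $(k,\epsilon)$-exposed.*

*Proof.* The hypotheses imply $\theta\ge1$, $A\ge200$, $L>100$ and $\sqrt L\le A$. Lemma 1(b) gives $\log(m\nu_j)\le1280\,\theta L$, so
$$n\nu_j\le1/A\quad\text{for all }j.\tag{8}$$
By (3), we can fix an index $i$ with $\|z_i\|^2\le n$. We show that $x_i$ is exposed.

*Step 1: sampling.* Call $j$ *bad* if $|z_j'z_i|>A\sqrt n$ or $\|z_j\|>A\sqrt n$. By (3) and Markov's inequality, the bad indices have $\nu$-mass at most $2/A^2$. Put $v_j=0$ for bad $j$, and $v_j=(z_j'z_i)z_j$ otherwise. Let $\bar v=\sum_j\nu_jv_j$. Then (3) gives
$$z_i=\bar v+Fz_i+\sum_{j\text{ bad}}\nu_j(z_j'z_i)z_j.\tag{9}$$
Draw $J_1,\dots,J_r$ independently from $\nu$, and put $\xi_l=(v_{J_l}-\bar v)/r$. Then
$$\bar v=\frac1r\sum_lv_{J_l}-\sum_l\xi_l.$$
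Each $\xi_l$ has mean zero, norm at most $2A^2\theta$, and covariance at most $(A^2n/r^2)I_n$.

*Step 2: cancelling the sampling error.* Put $\Lambda=A^4$, so that $\|\xi_l\|\le\Lambda$. Let $\xi,\tilde\xi$ be independent copies of $\xi_1$, independent of $G$. The $\chi^2$-divergence of $\Lambda G+\xi$ from $\Lambda G$ equals
$$\mathbb E\exp(\xi'\tilde\xi/\Lambda^2)-1\le\frac{\mathbb E(\xi'\tilde\xi)^2}{\Lambda^4}\le\frac n{\Lambda^4}\Big(\frac{A^2n}{r^2}\Big)^2,$$
where we used $e^u\le1+u+u^2$ for $|u|\le1$.

A 1-Lipschitz function of $\Lambda G$ has variance at most $\Lambda^2$. So the Cauchy–Schwarz inequality and Kantorovich duality give
$$\mathcal W_1(\Lambda G+\xi,\Lambda G)\le\frac{A^2n^{3/2}}{r^2\Lambda}.$$
Adding the $\xi_l$ one at a time, we get $\mathcal W_1(\Lambda G+\sum_l\xi_l,\Lambda G)\le\theta\sqrt n/A^2$. Hence there is a coupling in which
$$\sum_l\xi_l=\Lambda(\tilde G-G)+\rho_0,\qquad\mathbb E\|\rho_0\|\le\theta\sqrt n/A^2,$$
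and both $G$ and $\tilde G$ are standard Gaussian.

Decompose each of them by Lemma 4. This gives $\bar v=U+\rho+F^{1/2}N$, where $U$ is a $(4L+3)r$-term sum and
$$\mathbb E\|\rho\|\le\Big(\frac\theta{A^2}+\frac{2\sqrt L}{A^4}\Big)\sqrt n\le\frac{\sqrt n}A,\qquad\mathbb E\|N\|\le8A^{36}\sqrt n.\tag{10}$$

*Step 3: returning to the original coordinates.* By (3), $\rho=F\rho+\sum_j\nu_j(z_j'\rho)z_j$. Substitute into (9) and multiply by $\Gamma^{1/2}$. Since $\Gamma^{1/2}F^{1/2}=\tau I_n$ and $F\preceq I_n$, we obtain
$$x_i=\Gamma^{1/2}U+\sum_jw_jx_j+\zeta,\qquad\|\zeta\|\le\tau\big(\|N\|+\|\rho\|+\sqrt n\big),$$
where $w_j=\nu_j\big(z_j'\rho+\mathbf 1_{\{j\text{ bad}\}}z_j'z_i\big)$. By (3) and the Cauchy–Schwarz inequality,
$$\sum_j|w_j|\le\|\rho\|+\frac{\sqrt{2n}}A,\qquad|w_i|\le\nu_i\big(\sqrt n\|\rho\|+n\big).$$
Drop the term $w_ix_i$ and apply Maurey's lemma to $\sum_{j\ne i}w_jx_j$. Then $\Gamma^{1/2}U$, plus a combination of at most $r$ records with indices other than $i$, approximates $x_i$ with error at most
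$$\Delta=r^{-1/2}\sum_j|w_j|+|w_i|+\|\zeta\|.$$
Using (8), (10) and $\tau\sqrt n=A^{-48}$, we have
$$\mathbb E\Delta\le\frac{(1+\sqrt2)\sqrt\theta}A+\frac2A+\frac1A\le\frac\epsilon{10}.$$
So $\Delta>\epsilon$ with probability at most $1/10$.

Each index in $U$ has marginal law $\nu$. So $i$ occurs among them with probability at most $k\nu_i\le1/200$. With positive probability, neither event occurs. In that case $x_i$ is within $\epsilon$ of a combination of at most $(4L+4)r\le k$ other records. ∎

*Proof of Theorem 1.* Since $t/\epsilon\ge2$, there is a positive integer $L\le C\log(t/\epsilon)$ with $2^{L/16}\ge1600Lt/\epsilon$. Put $r=\lfloor k/(4L+4)\rfloor$, and consider a safe dataset of $m$ records.

If $r\ge1$, then $\theta\le16Lt$, so the first two hypotheses of Lemma 5 hold. The third must fail, and therefore $\log(m/n)\le CtL^2$.

If $r=0$, then $k<8L$. The records are unit vectors at pairwise distances greater than $\epsilon$, so $m\le(3/\epsilon)^n$ by comparing volumes. Hence $\log m\le8Lt\log(3/\epsilon)\le Ct\log^2(t/\epsilon)$. ∎

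## 4 Datasets That Resist the Attack

To prove Theorem 2, we split the attributes into two blocks. The first block forces any good approximation of a record to use large coefficients. The second makes large coefficients produce a large error.

### 4.1 The Random Block

**Lemma 6** *Let $t\ge100$, $0<\eta\le1/500$, $n_1\ge n/2$ and $m=\lceil n\eta^{-t/64}\rceil$. There are vectors $g_1,\dots,g_m\in\mathbb R^{n_1}$ of norm at most $1/2$ such that $\|\sum_jw_jg_j\|\ge\eta\|w\|$ whenever $w$ has at most $k+1$ nonzero entries.*

*Proof.* Draw $2m$ independent centered Gaussian vectors with covariance $I_{n_1}/(16n_1)$. Each has norm above $1/2$ with probability at most $1/4$. So with probability at least $1/2$, at least $m$ of them have norm at most $1/2$.

The least singular value of an $n_1\times(k+1)$ standard Gaussian matrix is at most $u$ with probability at most $(eu\sqrt{n_1}/(n_1-k))^{n_1-k}$ [11, Proposition A.3]. Take $u=4\eta\sqrt{n_1}$, and note that $k\le n_1/2$ and $8e\eta\le\sqrt\eta$. A fixed set of $k+1$ of our vectors then violates the required inequality with probability at most
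$$(8e\eta)^{n_1-k}\le\eta^{n/8}.$$
Since $4et\le\eta^{-t/64}$, the number of such sets is at most
$$(2em/k)^{2k}\le(4et\,\eta^{-t/64})^{2k}\le\eta^{-n/16}.$$
So some set violates the inequality with probability at most $\eta^{n/16}<1/2$. Both requirements can therefore be met. ∎

### 4.2 Adding a Nearly Orthogonal Block

*Proof of Theorem 2.* Suppose first that $\epsilon\le1/t$. Apply Lemma 6 with $n_1=n$ and $\eta=\epsilon$. Each $g_i$ is at distance at least $\epsilon>\epsilon\|g_i\|$ from the span of any $k$ others. Hence $m^*\ge n\epsilon^{-t/64}\ge n(t/\epsilon)^{t/128}$.

Now suppose that $\epsilon>1/t$. Since $t/\epsilon<t^2$, it suffices to construct a $(k,1/2)$-safe dataset with $m=\lceil nt^{t/512}\rceil$ records. Choose a prime $q\in[n/8,n/4]$. Apply Lemma 6 with $n_1=n-2q$ and $\eta=t^{-1/8}$ to obtain $g_1,\dots,g_m$.

Let $\ell=\lceil\log m/\log q\rceil$. Since $\log n\ge t^{2/3}$, we have $\ell\le Ct^{1/3}\log t$. In particular, $\ell<q$ if $t_0$ is large. Choose $m$ distinct polynomials $f_j$ over $\mathbb F_q$ of degree at most $\ell$ with zero constant term. Define unit vectors
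$$u_j=q^{-1/2}\big(e^{2\pi\sqrt{-1}\,f_j(a)/q}\big)_{a\in\mathbb F_q}\in\mathbb C^q=\mathbb R^{2q}.$$
Weil's theorem [12, Theorem 5.38] bounds the exponential sum of a nonconstant polynomial of degree at most $\ell<q$ by $(\ell-1)\sqrt q$. So, for $i\ne j$ and $t_0$ large,
$$\sqrt k\,|u_i'u_j|\le\ell\sqrt{k/q}\le Ct^{-1/6}\log t\le\eta/2.$$

Let $x_j=(u_j,g_j)\in\mathbb R^n$, so that $\|x_j\|\le1.2$. If $x_i$ were $(k,1/2)$-exposed, we would have
$$\Big\|x_i-\sum_{j\in K}w_jx_j\Big\|\le0.6$$
for some $w$ and some $K$ with $i\notin K$ and $|K|\le k$. The inner product with $(u_i,0)$ gives $1-\eta\|w\|/2\le0.6$, that is, $\eta\|w\|\ge0.8$. But then the second block alone has norm at least $0.8$ by Lemma 6, a contradiction. ∎

## 5 Related Work

We review the results closest to ours and the sources of the techniques used above.

**Known input attacks:** The attack model, the role of $d(x,X_K)$ and the idea of withholding records are due to Liu *et al.* [1]. Giannella *et al.* [4] corrected the breach probability formula of [1], which we do not use, and allowed the correspondence between inputs and outputs to be unknown. Both papers analyze a given set of known records. We have not found an earlier study of the largest release that is safe against all such sets.

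**Superimposed codes:** In a safe dataset of unit vectors, the sums over distinct sets of $\lceil k/2\rceil$ records are more than $\epsilon$ apart. It is therefore a Euclidean superimposed code in the sense of Ericson and Györfi [5]. The packing bounds of [5] and of Füredi and Ruszinkó [6] give $\log(m^*/k)\le Ct\log(k/\epsilon)$, the best earlier upper bound that we know. For fixed $\epsilon$, Theorem 1 improves its order whenever $\log t=o(\sqrt{\log n})$. Dai and Milenkovic [7] showed that, with bounded integer coefficients, the factor $\log k$ is necessary in the asymptotic code rate. Our proof makes essential use of real coefficients.

**Compressed sensing and sparse approximation:** Safety of unit records means that $\|Xw\|>\epsilon\|w\|_\infty$ for every nonzero $w$ with at most $k+1$ nonzero entries. The restricted isometry property controls $\|w\|$ instead, and with a small isometry constant it forces $\log(m/k)=O(t)$ [13]. Theorem 2 shows that safety does not force this bound. For independent Gaussian records with $m=n^{1+\alpha}$ and fixed $\epsilon$, the greedy encoder for sparse regression codes [8] exposes a given record with high probability using $k=O(n/\log n)$ others. The datasets of Corollary 1(b) resist coalitions larger by a factor of order $\log\log n$. Each of their two blocks is a standard construction.

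**Transport and central limit theorems:** The Gaussian case of Lemma 2 is the known displacement concavity of entropy, and (6) is a form of the HWI inequality of Otto and Villani [14]. Our proof of Lemma 2 follows the method of Cordero-Erausquin [15]. The matrix $\Sigma_V$ plays the role of a Stein kernel. Such kernels were related to entropy and transport by Ledoux *et al.* [16] and Fathi [17]. Wasserstein central limit theorems for general bounded summands, such as those in [18], do not apply usefully with $o(n)$ summands, as the example of random coordinate vectors shows. Our reweighting removes this obstacle. The use of $\chi^2$-divergence to bound Gaussian-smoothed Wasserstein distances, as in Lemma 5, is also known [19].

**Entropy-penalized selection:** Passing to a distribution that optimizes an entropy functional, and testing its optimality against conditional distributions, is an idea we take from Gowers *et al.* [20]. Their functional and their application are different from ours.

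## 6 Conclusions

We studied record suppression as a defense against known input-output attacks when the owner does not know which records are compromised. For fixed $\epsilon$, at most $O(n)$ records can be made safe against coalitions of size proportional to $n$. In any dataset of $n^{1+\alpha}$ records, almost every record is exposed to some coalition of size $o(n)$. The coalition depends on the record, and we make no claim that a randomly chosen one succeeds.

Two questions remain. First, the exponents in Theorems 1 and 2 differ by a factor of $\log(t/\epsilon)$, and we have not closed this gap. One logarithm in the upper bound is the cost of reweighting in Lemma 1, and the other is the number of batches in Lemma 4. Second, an attacker can test any proposed coalition using $Y$ alone, but our proof does not find one efficiently. It would be interesting to know whether coalitions of the size in Corollary 1(a) can be found in polynomial time for every dataset.
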